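\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
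\newcommand{\bi}{\mathbf{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\XOR}{\mathsf{XOR}}
\newcommand{\LPN}{\mathsf{LPN}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\bbox}{box}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}

\allowdisplaybreaks

\title{A Statistical-Computational Gap for Noiseless Rank-2\\ Tensor Completion via Low-Noise LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For fixed $N$, Gaussian elimination completes a rank-1 tensor in $\otimes_{i=1}^N \R^d$ with nonzero entries from a nearly linear number of uniform samples.
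We show that if learning parity with noise (LPN) is hard at low noise rates, then no such guarantee holds at CP-rank 2, even for noiseless $\pm1$ entries.
For every fixed $N \geq 3$, $O(d)$ samples determine $99\%$ of the entries of such a tensor.
Under sparse LPN with noise rate $d^{-N/(N+2)}$, a polynomial-time algorithm needs $d^{2-4/(N+2)-o(1)}$ samples just to beat the zero estimate by a constant factor.
We also recover $99\%$ of any rank-2 $\pm1$ tensor in polynomial time from $O(d^2 N \log d)$ samples, so for these tensors the exponent is tight as $N$ grows.

The hard tensors above are coherent.
With growing order and unequal mode sizes, we obtain a gap for the exact completion of incoherent, well-conditioned tensors.
The product of a well-conditioned rank-2 $d \times d$ sign matrix and a rank-1 sign tensor with $d$ binary modes is determined by $O(d\log^2 d)$ samples.
Under ordinary LPN with noise rate $d^{-\gamma}$, where $1/2<\gamma<1$, completing it in polynomial time takes $d^{2(1+\gamma)/3-o(1)}$ samples.
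\end{abstract}

\newpage

\section{Introduction}

In tensor completion, one observes a few uniformly random entries of an array $\cU \in \otimes_{i=1}^N \R^d$ and must predict the others.
The task is feasible when $\cU$ has small \emph{CP-rank}, meaning that it is a sum of a few tensors of the form $\bu_1 \otimes \dots \otimes \bu_N$.
For fixed order and rank there are only $O(d)$ parameters.
Nevertheless, the standard efficient algorithms use roughly $d^{N/2}$ samples, and there is good evidence that this is unavoidable when the observations are noisy.

\medskip
Without noise, the evidence for such a barrier breaks down at rank 1.
Gomez-Leos and L\'opez~\cite{GL24} complete any rank-1 tensor with nonzero entries by running Gauss-Jordan on two linear systems: one over $\GF$ for the signs, and one over $\R$ for the magnitudes.
Their algorithm needs no incoherence, and its cost is polynomial in both $d$ and $N$.
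They interpret this as a complexity gap between rank 1 and general rank.
To establish such a gap, however, one must rule out a similar algebraic algorithm for higher ranks.

\medskip
In this work we show that, under hardness assumptions for noisy parities, the gap opens at the first possible rank.
We study the following problem, where samples are drawn with replacement and the running time includes the time to answer a query.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners]
\textbf{Problem:} Rank-$2$ Completion

\textbf{Input:} Uniform noiseless samples of the entries of a tensor $\cU$ of CP-rank $\leq 2$

\textbf{Output:} Oracle access to a tensor $\hat\cU$ which, with probability $\geq 2/3$, is
\begin{itemize}[nosep]
\item \emph{exact}: $\hat\cU = \cU$; or
\item \emph{$\epsilon$-accurate}: $\hat\cU$ and $\cU$ agree on at least a $1-\epsilon$ fraction of the entries; or
\item \emph{$\epsilon$-nontrivial}: $\|\hat\cU - \cU\|_F^2 \leq (1-\epsilon)\|\cU\|_F^2$.
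\end{itemize}
\end{tcolorbox}

We work with \emph{sign tensors}, whose entries are all $\pm1$.
Our upper bounds meet one of the first two goals, and our lower bounds exclude even the third.

\begin{theorem}[informal version of Theorems~\ref{thm:fixed} and~\ref{thm:exact}]
For every fixed $N\geq3$, \textbf{Rank-2 Completion} of sign tensors can be solved $0.01$-accurately from $O(d)$ samples, and in polynomial time from $O(d^2\log d)$ samples.
Assuming low-noise sparse LPN, polynomial time requires $d^{2-4/(N+2)-o(1)}$ samples.
Assuming low-noise LPN, there is also a polynomial gap for the exact completion of incoherent, well-conditioned rank-2 tensors of shape $d\times d\times 2\times\dots\times2$ and order $d+2$.
\end{theorem}

By comparison, Gauss-Jordan is $0.01$-accurate on rank-1 sign tensors after $O(d)$ samples.
Thus, under the assumption and for large $N$, a second rank-1 term nearly squares the number of samples that an efficient algorithm needs.
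Before giving details, we recall the problems that we assume to be hard.

\begin{definition}\label{def:lpn}
In $\XOR_N(d,m,\eta)$, the input consists of independent uniform indices $\bi^1,\dots,\bi^m \in [d]^N$ and a vector $\bb\in\GF^m$.
In the \emph{planted} case,
\[
b_t = s(\bi^t) + e_t, \qquad s(\bi) := \sum\nolimits_{\ell=1}^N (\bs_\ell)_{i_\ell} \bmod 2,
\]
where $\bs_1,\dots,\bs_N\in\GF^d$ are uniform and the $e_t$ are independent $\Ber(\eta)$ bits.
In $\LPN(d,m,\eta)$, the input consists of a uniform matrix $\bB\in\GF^{m\times d}$ and a vector $\bb$.
In the planted case, $\bb=\bB\bs+\be$ with $\bs\in\GF^d$ uniform and $\be$ as above.
In the \emph{null} case of either problem, $\bb$ is uniform and independent of the rest of the input.
A problem is \emph{hard} if every randomized $\mathrm{poly}(d)$-time test distinguishes the two cases with advantage $o(1)$.
\end{definition}

\begin{assumption}[sparse LPN with parameters $N\geq3$ and $0<\gamma<1$]\label{ass:sparse}
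The problem $\XOR_N(d,\lfloor d^{\alpha}\rfloor,d^{-\gamma})$ is hard for every $\alpha<1+(1-\gamma)(N/2-1)$.
\end{assumption}

\begin{assumption}[LPN with parameter $0<\gamma<1$]\label{ass:dense}
The problem $\LPN(d,\lfloor d^{4/3}\rfloor,d^{-\gamma})$ is hard.
\end{assumption}

These problems go back to~\cite{BFKL93,Ale03}, and their versions with inverse-polynomial noise are common in cryptography; see~\cite{ABW10,DIJL23,DJ24} for the sparse one.\footnote{Sparse LPN is usually stated with each equation supported on a random set of $N$ out of $dN$ variables. Keeping the equations with one variable in each of $N$ fixed blocks gives our version, at the cost of a constant factor in $m$.}
The range of $\alpha$ in Assumption~\ref{ass:sparse} is the one in which every linear dependency among the equations is polynomially longer than $1/\eta$.
The assumption concerns uniformly random equations only.
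Stronger conjectures, made for all expanding systems, have counterexamples~\cite{BLRS26}.

\paragraph{Prior Work}
Polynomial-time algorithms for incoherent tensors of fixed rank were given in~\cite{JO14,BM16,PS17,MS18,LM20}, among others, and all of these use about $d^{N/2}$ samples.
Information-theoretically, $O(d\log d)$ samples determine a generic tensor of fixed rank~\cite{HT24}.
The linear-algebraic approach to rank 1 appears in~\cite{SSZ20,SZ24,GL24}, and for fixed $N$ it succeeds with a nearly linear number of samples~\cite{SZ24,HT24}.

\medskip
On the side of hardness, Barak and Moitra~\cite{BM16} tied the exponent $N/2$ to the refutation of random constraint satisfaction problems.
Bangachev, Bresler, Tiegel and Vaikuntanathan~\cite{BBTV24} reduced sparse learning with errors to tensor completion.
Both results concern noisy observations.
As~\cite{LMSZ26} points out, the Barak--Moitra barrier does not apply to noiseless rank-1 tensors, while the rank-1 algorithms do not extend to larger rank.
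We know of no earlier reduction from a noisy problem to noiseless completion at rank 2.

\medskip
The closest ideas come from the study of local pseudorandom generators~\cite{Gol00}, which are a known source of hardness for learning~\cite{DV21}.
The entries of our hard tensors are the XOR of a parity with a single AND.
This is the form of the generator of Mossel, Shpilka and Trevisan~\cite{MST06}.
Conjecturing that their generator is secure amounts to assuming that a rank-2 completion problem is hard, whereas our goal is to derive such hardness.
Applebaum and Lovett~\cite{AL18} attack XOR-AND predicates with quadratically many outputs, and our algorithm exploits the same weakness.
The idea of storing sparse LPN noise in a short seed, and reading it back through products, is due to work on structured-seed generators~\cite{JLS21,RVV24,ABCM25}.
There, one may design both the decoding rule and the positions that it reads, and then compute the seed from the noise.
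Here we are allowed a single product, the positions are uniform, and the tensor must be independent of them.

\paragraph{Our Result}
Our first theorem concerns tensors in $\otimes_{i=1}^N\R^d$.

\begin{theorem}\label{thm:fixed}
Let $d,N\geq2$ and $\epsilon\in(0,1)$.
On sign tensors in $\otimes_{i=1}^N\R^d$, \textbf{Rank-2 Completion} can be solved $\epsilon$-accurately from $O(dN/\epsilon)$ samples with unbounded computation.
It can be solved $\epsilon$-accurately in time $\mathrm{poly}(d,N,1/\epsilon)$ from $O(d^2N(\log d+1/\epsilon))$ samples.

\smallskip
Now fix $N\geq3$, $\epsilon\in(0,1)$ and
\[
\alpha<\frac{2N}{N+2}=2-\frac{4}{N+2}.
\]
If Assumption~\ref{ass:sparse} holds for this $N$ and $\gamma=N/(N+2)$, then no $\mathrm{poly}(d)$-time algorithm using $d^\alpha$ samples is $\epsilon$-nontrivial on all sign tensors of rank at most 2.
\end{theorem}

In particular, the gap already appears at order 3, where the lower bound has exponent $6/5$.
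For our second theorem, let $\mathfrak{C}_d$ be the class of tensors
\[
\cU=\bM\otimes\bu_1\otimes\dots\otimes\bu_d, \qquad \bu_1,\dots,\bu_d\in\{\pm1\}^2,
\]
where $\bM\in\{\pm1\}^{d\times d}$ has rank 2 and its nonzero singular values satisfy $\sigma_1\leq2\sigma_2$.
These tensors have CP-rank 2 and $O(d)$ parameters.
An $r$-dimensional subspace of $\R^d$ is \emph{$\mu$-incoherent} if the projection onto it of each standard basis vector has squared norm at most $\mu r/d$.
The row and column spaces of such an $\bM$ are always $\frac52$-incoherent (see Section~\ref{sec:upper}).

\begin{theorem}\label{thm:exact}
On $\mathfrak{C}_d$, \textbf{Rank-2 Completion} can be solved exactly from $O(d\log^2d)$ samples with unbounded computation.

\smallskip
Now fix $\gamma\in(1/2,1)$, $\epsilon\in(0,1)$ and $\alpha<2(1+\gamma)/3$.
If Assumption~\ref{ass:dense} holds for this $\gamma$, then no $\mathrm{poly}(d)$-time algorithm using $d^\alpha$ samples is exact, or even $\epsilon$-nontrivial, on all of $\mathfrak{C}_d$.
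\end{theorem}

Taken separately, the matrix $\bM$ and the rank-1 factor can each be completed in polynomial time from nearly linearly many of their own entries.
It is their product that is hard.

\begin{remark}
The two theorems have different limitations.
The hard tensors of Theorem~\ref{thm:fixed} have fixed order, but their second term is coherent and has small norm.
The gap there is for approximate recovery, and we do not claim that $d^\alpha$ samples determine every entry.
The hard tensors of Theorem~\ref{thm:exact} have incoherence and condition number $1+o(1)$, but their order grows with $d$, and we do not claim that the exponent is tight.
Both theorems use noise rates below $d^{-1/2}$, which is a stronger assumption than hardness at constant noise.
The reductions themselves are unconditional.
\end{remark}

Both lower bounds turn a noisy linear system into a list of samples whose errors are explained \emph{exactly} by one additional rank-1 term.
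The reduction never learns this term.
The work lies in showing that it exists and can be taken independent of the sampled positions.

\paragraph{Notation}
Tensors are calligraphic, while matrices and vectors are bold.
The entrywise product is $\odot$, and $\one[\cdot]$ is an indicator.
A \emph{slice} along mode $\ell$ is obtained by fixing the $\ell^{th}$ index.
A \emph{$q$-random subset} contains each element independently with probability $q$.
For random objects that depend on $d$, we write $X\approx Y$ if the total variation distance between their laws tends to $0$.
Logarithms are natural.
We ignore the exponentially small errors incurred by sampling with finite precision.

\section{Rank-2 Sign Tensors in Box Form}\label{sec:box}

A rank-1 sign tensor has entries $\cA_\bi=(-1)^{s(\bi)}$, with $s$ as in Definition~\ref{def:lpn}.
Each sample is therefore a linear equation over $\GF$, and Gauss-Jordan finds a rank-1 sign tensor that fits the samples whenever one exists~\cite{GL24}.

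Call each pair $(\ell,i)\in[N]\times[d]$ a \emph{variable}, and say that the index $\bi$ \emph{uses} the $N$ variables $(\ell,i_\ell)$.
For a set $S$ of variables, put
\[
S_\ell:=\{i:(\ell,i)\in S\},\qquad \bbox(S):=S_1\times\dots\times S_N,\qquad \vol(S):=\prod\nolimits_{\ell=1}^N\frac{|S_\ell|}{d}.
\]
Negating $\cA$ on this box gives the \emph{flipped} tensor
\[
\cA^S:=\cA-2\,\cA\odot(\one_{S_1}\otimes\dots\otimes\one_{S_N}).
\]

\begin{observation}\label{obs:flip}
The tensor $\cA^S$ is a sign tensor of rank at most 2. Its entry at $\bi$ is $(-1)^y$, where
\[
y=s(\bi)+\one[\bi\in\bbox(S)] \bmod 2.
\]
\end{observation}

In other words, a noiseless sample of $\cA^S$ is a linear equation with an error, and the errors fill out a box.
Conversely, every slice of a rank-2 sign tensor along a suitable mode has this form.

\begin{lemma}\label{lem:structure}
Every sign tensor of order $N\geq2$ and rank at most 2 has a mode along which one of the following holds.
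\begin{enumerate}[label=(\roman*),nosep]
\item Every slice has rank 1.
\item Some slice $\cA$ has rank 1, and there is a set $S$ such that every slice is $\pm\cA$ or $\pm\cA^S$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

This suggests running Gauss-Jordan on each slice separately, which is what Algorithm~\ref{alg:slice} does.

\begin{algorithm}
\caption{Slicewise-Gauss-Jordan}
\label{alg:slice}
\begin{algorithmic}[1]
\item[\textbf{Input:}] Samples of a sign tensor $\cU$ of rank at most 2
\item[\textbf{Output:}] A tensor $\hat\cU$, described by its $d$ slices along one mode
\For{each mode $\ell\in[N]$}
\State for each $i\in[d]$, let $\cA_i$ be a rank-1 sign tensor fitting the samples in slice $i$, if any
\State \textbf{if} every $\cA_i$ exists \textbf{then return} the slices $\cA_1,\dots,\cA_d$
\For{each $j$ such that $\cA_j$ exists}
\For{each $i\in[d]$ and $\sigma\in\{\pm1\}$}
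\State $S\gets$ the variables used by those samples in slice $i$ that differ from $\sigma\cA_j$
\State \textbf{if} $\sigma\cA_j^S$ fits the samples in slice $i$ \textbf{then} record it for slice $i$
\EndFor
\State \textbf{if} every slice has a record for this $j$ \textbf{then return} one record per slice
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Its analysis needs a nearly linear sample bound for rank 1.
Such bounds are known for fixed $N$~\cite{SZ24,HT24}, and we prove the form that we need in Appendix~\ref{app:rankone}.

\begin{fact}\label{fact:rankone}
Let $d,N\geq2$, and let $\cA$ be a rank-1 sign tensor with at most $N$ modes, each of size $d$.
Given at least $4dN\log(d+1)$ uniform samples, with probability $\geq0.99$ no other rank-1 sign tensor fits them.
\end{fact}

We now turn to hardness.
For a list of indices $H=(\bi^1,\dots,\bi^m)$, let
\[
F_S(H):=\{t\in[m]:\bi^t\in\bbox(S)\}
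\]
be the set of samples that the box corrupts.
The next lemma is the core of Theorem~\ref{thm:fixed}.
It says that we can add errors of our own to a set of unknown independent errors so that the total looks like $F_S(H)$.

\begin{lemma}\label{lem:box}
Fix $N\geq2$, and let $m\leq\mathrm{poly}(d)$ and $\eta$ satisfy, as $d\to\infty$,
\begin{equation}\label{eq:conditions}
m\eta\to\infty,\qquad m\eta^2\to0,\qquad m\left(\frac{m\eta}{d}\right)^N\to0.
\end{equation}
There are a distribution $\pi$ on sets of variables and a randomized polynomial-time map $H\mapsto Z\subseteq[m]$ such that
\[
(H,\;E\,\triangle\, Z)\;\approx\;(H,\;F_S(H)).
\]
Here $H$ is uniform, $E$ is an $\eta$-random subset of $[m]$ independent of $(H,Z)$, and $S\sim\pi$ is independent of $H$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:boxproof}.
\end{proof}

We outline the argument.
A box of volume $\eta$ can be taken to have sides of length $pd$, where $p$ is about $\eta^{1/N}$.
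Its errors differ from independent errors in two ways.
First, the correct samples avoid the box.
This turns out to be statistically invisible, because the corrupted samples reveal only a small part of each side.
Second, two corrupted samples share a variable about $1/p$ times as often as two independent samples do.
This effect is visible, and it is the reason for $Z$.
We show that, for a suitable $\pi$, the corrupted set splits into a clustered part and an independent remainder.
The splitting rests on the fact that all central moments of $\Ber(p)$ are nonnegative when $p\leq1/2$.
The reduction generates the clustered part, and the unknown noise supplies the remainder.

\medskip
For Theorem~\ref{thm:exact} we need a box of constant volume, which cannot imitate sparse noise.
Instead, we let the noise perturb the sides of a box that the reduction knows.

\begin{lemma}\label{lem:dense}
Let $m\geq d$ and $m\eta\geq1$.
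There is a randomized polynomial-time map from instances of $\LPN(d,m+2d,\eta)$ to lists of $m$ indices in $[d]\times[d]\times\GF^d$, each labeled by a sign, with the following properties.
In the null case, the indices and signs are independent and uniform.
In the planted case, the list is within total variation distance $9m^3\eta^2/d^2$ of $m$ uniform samples of the tensor
\begin{equation}\label{eq:hard}
\cU_{(i,j,\bx)}=(-1)^{h_ih'_j+\langle\bs,\bx\rangle},
\end{equation}
where $\bh,\bh',\bs\in\GF^d$ are independent and uniform.
\end{lemma}
\begin{proof}
See Section~\ref{sec:denseproof}.
\end{proof}

Here the perturbation has a second-order effect, which reproduces the LPN noise, and a much larger first-order effect.
The first-order effect is linear in the noise, so we can create it by taking linear combinations of the given equations.
The coefficient matrix is uniform, and it stays uniform under these combinations.
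A similar use of linearity underlies the key-dependent security of LPN encryption~\cite{ACPS09}.

\section{Proof of Lemma~\ref{lem:box}}\label{sec:boxproof}

Our plan is to compare both sides of the lemma with one auxiliary distribution $Q$.
Set
\[
p:=\left(\frac{\eta}{1-\eta}\right)^{1/N},\qquad w:=mp^N,\qquad W:=2^{N+2}w.
\]
By~\eqref{eq:conditions} we have $\eta\to0$, so $p\to0$ and
\begin{equation}\label{eq:params}
W\to\infty,\qquad mp^{2N}\to0,\qquad m(W/d)^N\to0,\qquad W=o(pd).
\end{equation}
The last estimate follows from $(w/pd)^N=m(w/d)^N/w$.
We assume throughout that $d$ is large.

Let $\nu$ be the law of a $p$-random set of variables.
For a set of variables $S$, a list $H\in([d]^N)^m$ and a set $F\subseteq[m]$, define
\begin{equation}\label{eq:Q}
Q(S,H,F)\;\propto\;\nu(S)\;\one[F\subseteq F_S(H)]\;\one[|F|\leq W].
\end{equation}
We take $\pi$ to be the marginal law of $S$ under $Q$.
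Write $H_F:=(\bi^t)_{t\in F}$, and let $V(F)$ be the set of variables used by these indices.
The condition $F\subseteq F_S(H)$ says that $V(F)\subseteq S$.
We can thus read off two descriptions of $Q$ from~\eqref{eq:Q}.

\begin{enumerate}[label=(Q\arabic*)]
\item\label{q1} Summing over $H$ gives $Q(S,F)\propto\nu(S)\vol(S)^{|F|}\one[|F|\leq W]$.
Hence, given $S$ with $\vol(S)=\beta$, the set $F$ is a $\frac{\beta}{1+\beta}$-random subset of $[m]$ conditioned on $|F|\leq W$.
Given $(S,F)$, the indices are independent. They are uniform on $\bbox(S)$ for $t\in F$, and uniform on $[d]^N$ for $t\notin F$.
\item\label{q2} Summing over $S$ gives $Q(H,F)\propto p^{|V(F)|}\one[|F|\leq W]$.
Given $(H,F)$, the set $S$ is the union of $V(F)$ and a $p$-random set of variables.
This conditional law depends only on $(F,H_F)$.
\end{enumerate}

By~\ref{q1}, we have $\pi(S)\propto\nu(S)\sum_{j\leq W}\binom mj\vol(S)^j$.
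This depends only on the sizes $|S_1|,\dots,|S_N|$, so $\pi$ can be sampled in polynomial time.
Call $S$ \emph{small} if $|S_\ell|\leq2pd$ for every $\ell$.
A small set satisfies
\begin{equation}\label{eq:small}
\vol(S)\leq(2p)^N\leq\tfrac12,\qquad m\vol(S)\leq W/4.
\end{equation}

\begin{claim}\label{claim:typical}
Under $Q$, the conditional probability that $S$ is small given $(F,H_F)$ is $1-o(1)$, uniformly in $(F,H_F)$.
Moreover, $Q(|F|\leq W/2)=1-o(1)$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:typical}]
By~\ref{q2}, each $|S_\ell|$ is at most $W$ plus a $\Bin(d,p)$ variable.
Since $W\leq pd/2$, the Chernoff bound shows that $S$ fails to be small with probability at most $Ne^{-pd/12}=o(1)$.
Given a small $S$, \ref{q1} and~\eqref{eq:small} show that $|F|$ is a binomial variable of mean at most $W/4$, conditioned to be at most $W$.
It exceeds $W/2$ with probability at most $e^{-W/12}=o(1)$.
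\end{proof}

Let $P$ be the law of $(S,H,F)$ when $S\sim\pi$, the list $H$ is uniform and independent of $S$, and $F=F_S(H)$.
This is the right-hand side of the lemma.
The samples outside $F$ avoid the box under $P$, but they need not do so under $Q$.
The next claim shows that this difference disappears once $S$ is hidden.

\begin{claim}\label{claim:PQ}
The laws of $(H,F)$ under $P$ and under $Q$ are at total variation distance $o(1)$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:PQ}]
Define an intermediate law $Q'$ as follows.
Draw $(S,F,H_F)$ from $Q$.
If $S$ is small, draw the other indices independently and uniformly from the complement of $\bbox(S)$.
Otherwise, draw them uniformly from $[d]^N$.

We first compare $P$ with $Q'$.
Under both laws $S\sim\pi$, and by Claim~\ref{claim:typical} it suffices to consider a small $S$, say of volume $\beta$.
Given $(S,F)$, the list $H$ has the same law under both.
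Under $P$, the set $F$ is $\beta$-random.
Under $Q'$, it is $\frac\beta{1+\beta}$-random, conditioned on $|F|\leq W$.
The distance between these two laws of $F$ is at most
\[
m\beta^2+\Prob(\Bin(m,\beta)>W)\;\leq\;4^Nmp^{2N}+e^{-W/12}\;=\;o(1).
\]

We next compare the laws of $(H,F)$ under $Q'$ and $Q$.
Condition on $(F,H_F)$, which has the same law under both.
Under $Q$, the remaining indices are uniform.
Under $Q'$, their law is a mixture of the uniform law and the law whose density with respect to it is
\[
L:=\E_S\prod_{t\notin F}\frac{\one[\bi^t\notin\bbox(S)]}{1-\vol(S)}.
\]
Here $S$ is drawn as in~\ref{q2} and conditioned to be small.
By Cauchy--Schwarz, the distance is at most $\frac12(\E L^2-1)^{1/2}$, with the expectation taken over uniform indices.
It therefore suffices to show that $\E L^2\leq1+o(1)$, uniformly in $(F,H_F)$.

Let $S'$ be an independent copy of $S$, and write $\beta,\beta',\beta_\cap$ for the volumes of $S$, $S'$ and $S\cap S'$.
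Since $\bbox(S)\cap\bbox(S')=\bbox(S\cap S')$, we have
\begin{align*}
\E L^2
&=\E_{S,S'}\left(\frac{1-\beta-\beta'+\beta_\cap}{(1-\beta)(1-\beta')}\right)^{m-|F|}\\
&=\E_{S,S'}\left(1+\frac{\beta_\cap-\beta\beta'}{(1-\beta)(1-\beta')}\right)^{m-|F|}
\;\leq\;\E_{S,S'}\,e^{4m\beta_\cap},
\end{align*}
where the inequality uses $\beta,\beta'\leq1/2$.
By~\eqref{eq:small}, the exponent $4m\beta_\cap$ never exceeds $W$.

Before conditioning on smallness, $|S_\ell\cap S'_\ell|$ is at most $W$ plus a $\Bin(d,p^2)$ variable.
A binomial variable $Y$ satisfies $\Prob(Y\geq y)\leq2^{-y}$ whenever $y\geq6\,\E Y$.
Taking $y=6p^2d+2W$, we find that
\[
\beta_\cap\leq(6p^2+3W/d)^N
\]
fails with probability at most $N4^{-W}$.
By Claim~\ref{claim:typical}, conditioning both sets to be small at most doubles this probability.
Hence
\[
\E L^2\;\leq\;\exp\left(4m(6p^2+3W/d)^N\right)+2N4^{-W}e^W,
\]
which is $1+o(1)$ by~\eqref{eq:params}.
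\end{proof}

We now describe the splitting of $F$.
For $\zeta\sim\Ber(p)$ and an integer $a\geq0$, let
\[
\theta_a:=\E(\zeta-p)^a=p(1-p)^a+(1-p)(-p)^a.
\]
Then $\theta_0=1$ and $\theta_1=0$, and all $\theta_a$ are nonnegative because $p\leq1/2$.
For any nonempty finite set $D$, the binomial theorem gives
\begin{equation}\label{eq:moments}
\sum_{A\subseteq D}p^{|D|-|A|}\,\theta_{|A|}=\E\,\zeta^{|D|}=p.
\end{equation}

Given $(H,F)$, let $D_v:=\{t\in F:\bi^t\text{ uses }v\}$ for each variable $v\in V(F)$.
Independently for each such $v$, \emph{mark} a subset $A_v\subseteq D_v$, chosen with probability
\[
p^{|D_v|-|A_v|-1}\,\theta_{|A_v|}.
\]
By~\eqref{eq:moments}, this is a probability distribution.
It can be sampled efficiently by choosing $|A_v|$ first.
Put $A_v:=\emptyset$ for $v\notin V(F)$, and let $Z:=\bigcup_vA_v\subseteq F$.
Since $\theta_1=0$, a sample can only be marked together with another sample that shares a variable with it.

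\begin{claim}\label{claim:split}
Draw $(H,F)$ from $Q$, and obtain $Z$ by marking.
If $E$ is an independent $\eta$-random subset of $[m]$, then $(H,E\,\triangle\,Z)\approx(H,F)$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:split}]
Each index uses $N$ variables, so $\sum_{v\in V(F)}|D_v|=N|F|$.
By~\ref{q2}, the probability of an outcome $(H,F,(A_v)_v)$ is therefore proportional to
\[
p^{|V(F)|}\prod_{v\in V(F)}p^{|D_v|-|A_v|-1}\,\theta_{|A_v|}
\;=\;p^{N|F|}\prod_{v\in[N]\times[d]}p^{-|A_v|}\,\theta_{|A_v|}.
\]
The admissible outcomes are those in which $\bi^t$ uses $v$ whenever $t\in A_v$, and in which $Z\subseteq F$ and $|F|\leq W$.
Neither the first of these conditions nor the last product involves $F$.
So, given $H$ and the marks, $F$ ranges over all supersets of $Z$ of size at most $W$, with weight $p^{N|F|}$.
As $p^N=\eta/(1-\eta)$, the set $F\setminus Z$ is an $\eta$-random subset of $[m]\setminus Z$ conditioned to have size at most $W-|Z|$.

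Equivalently, given $(H,Z)$, the set $F$ has the law of $E\,\triangle\,Z$ conditioned on the event
\[
E\cap Z=\emptyset\quad\text{and}\quad|E|\leq W-|Z|.
\]
By Claim~\ref{claim:typical}, we have $|Z|\leq|F|\leq W/2$ with probability $1-o(1)$.
For such $Z$, the event fails with probability at most
\[
\eta W/2+\Prob(\Bin(m,\eta)>W/2)\;\leq\;2^{N+1}mp^{2N}+e^{-W/12}\;=\;o(1).\qedhere
\]
\end{proof}

We can now define the map in Lemma~\ref{lem:box}.
Given $H$, it draws a private set $S^*\sim\pi$, applies the marking procedure to $(H,F_{S^*}(H))$, and outputs the resulting set $Z$.
When $H$ is uniform, the pair $(H,F_{S^*}(H))$ has the law of $(H,F)$ under $P$.
By Claim~\ref{claim:PQ}, the pair $(H,Z)$ is then within distance $o(1)$ of the pair $(H,Z)$ in Claim~\ref{claim:split}.
Consequently $(H,E\,\triangle\,Z)$ is within distance $o(1)$ of $(H,F)$ under $Q$.
A second application of Claim~\ref{claim:PQ} replaces $Q$ with $P$, and Lemma~\ref{lem:box} follows.

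\section{Proof of Lemma~\ref{lem:dense}}\label{sec:denseproof}

Let $(\bB,\bb)$ be the given instance.
The reduction draws independent uniform pairs $(i_t,j_t)\in[d]^2$ for $t\in[m]$, and independent uniform vectors $\bg,\bg'\in\GF^d$.
All vector arithmetic in this section is over $\GF$.
Write a vector $\bz\in\GF^{m+2d}$ as $(\be,\be',\be'')$, with blocks of lengths $m$, $d$ and $d$.
Define the linear maps
\begin{gather*}
\delta_i(\bz):=e'_i+\sum_{t\,:\,i_t=i}e_t,\qquad
\delta'_j(\bz):=e''_j+\sum_{t\,:\,j_t=j}e_t,\\
(\bT\bz)_t:=e_t+g'_{j_t}\,\delta_{i_t}(\bz)+g_{i_t}\,\delta'_{j_t}(\bz).
\end{gather*}
The reduction knows the $m\times(m+2d)$ matrix $\bT$.
It computes
\[
\bX:=\bT\bB,\qquad y_t:=(\bT\bb)_t+g_{i_t}g'_{j_t}.
\]
Its $t^{th}$ output is the index $(i_t,j_t,\bX_t)$ with the sign $(-1)^{y_t}$, where $\bX_t$ is the $t^{th}$ row of $\bX$.

The map $\bT$ is surjective.
Indeed, for any $\be$ we can choose $\be'$ and $\be''$ so that all $\delta_i$ and $\delta'_j$ vanish, and then $\bT\bz=\be$.
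Hence $\bT$ sends uniform vectors to uniform vectors.
This proves the lemma in the null case.

In the planted case, $\bb=\bB\bs+\bz$, where $\bz$ has independent $\Ber(\eta)$ entries.
For the analysis, define
\[
h_i:=g_i+\delta_i(\bz),\qquad h'_j:=g'_j+\delta'_j(\bz).
\]
Given $\bs$, $\bz$ and the pairs $(i_t,j_t)$, the vector $(\bh,\bh')$ is uniform because $(\bg,\bg')$ is.
Given all of these and $(\bg,\bg')$, the matrix $\bX$ is uniform because $\bB$ is.
Thus $\bs$, $\bh$, $\bh'$ and the $m$ output indices are mutually independent and uniform.
Expanding the product $h_{i_t}h'_{j_t}$ gives
\[
y_t=\langle\bs,\bX_t\rangle+h_{i_t}h'_{j_t}+\left(e_t+\delta_{i_t}(\bz)\,\delta'_{j_t}(\bz)\right).
\]
The output therefore consists of the true entries of~\eqref{eq:hard}, unless one of the last terms is nonzero.
The next claim completes the proof.

\begin{claim}\label{claim:matching}
With probability at least $1-9m^3\eta^2/d^2$, we have $\delta_{i_t}(\bz)\,\delta'_{j_t}(\bz)=e_t$ for all $t\in[m]$.
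\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:matching}]
Fix $t$ and condition on $(i_t,j_t)$.
Let $I$ be the event that $e'_{i_t}=1$, or that $e_u=1$ and $i_u=i_t$ for some $u\neq t$.
Define $J$ in the same way from $\be''$ and the second coordinates.
The pair of events $(I,J)$ is independent of $e_t$.
Each has probability at most
\[
\lambda:=\eta(1+m/d)\leq2m\eta/d.
\]
Outside $I$ we have $\delta_{i_t}(\bz)=e_t$, and outside $J$ we have $\delta'_{j_t}(\bz)=e_t$.
So the identity can fail at $t$ only if both events occur, or if $e_t=1$ and one of them occurs.

To bound $\Prob(I\cap J)$, we take a union bound over a witness for each event.
Distinct witnesses are independent and contribute at most $\lambda^2$ in total.
A single $u$ witnesses both events with probability $\eta/d^2$.
Summing over $t$, the probability of any failure is at most
\[
m\left(\lambda^2+\frac{m\eta}{d^2}+2\eta\lambda\right)
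\leq\frac{4m^3\eta^2}{d^2}+\frac{m^2\eta}{d^2}+\frac{4m^2\eta^2}{d}
\leq\frac{9m^3\eta^2}{d^2},
\]
where the last step uses $m\eta\geq1$ and $m\geq d$.
\end{proof}

\section{Proof of Theorems~\ref{thm:fixed} and~\ref{thm:exact}, Upper Bounds}\label{sec:upper}

All three upper bounds use the standard union bound for a finite class.
Among $K$ fixed tensors, the probability that one fits $m$ samples of $\cU$ while differing from $\cU$ on at least an $\epsilon$ fraction of the entries is at most
\begin{equation}\label{eq:occam}
Ke^{-\epsilon m}.
\end{equation}

\begin{claim}\label{claim:count}
There are at most $N\,16^{dN}$ sign tensors of rank at most 2 in $\otimes_{i=1}^N\R^d$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:count}]
The slices along any mode span a space of dimension at most 2.
If $\cA$ and $\cB$ are linearly independent sign tensors, then both $|a+b|$ and $|a-b|$ occur among the absolute values of the entries of $a\cA+b\cB$.
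This combination can thus be a sign tensor only if $ab=0$.
Hence there are at most two distinct slices up to sign.
Along the mode given by Lemma~\ref{lem:structure}, each of them is a flipped rank-1 sign tensor (possibly with an empty box), and there are at most $4^{d(N-1)}$ of those.
Choosing the mode, the two tensors, and one of four options for each slice gives at most $N\,16^{d(N-1)}4^d$ possibilities.
\end{proof}

\begin{proof}[Proof of Upper Bounds, Theorem~\ref{thm:fixed}]
With unbounded computation, we output any sign tensor of rank at most 2 that fits the samples.
By Claim~\ref{claim:count} and~\eqref{eq:occam}, $O(dN/\epsilon)$ samples suffice.

For the efficient bound, we run Algorithm~\ref{alg:slice} on $m\geq Cd^2N(\log d+1/\epsilon)$ samples, where $C$ is a large absolute constant.
It takes time $\mathrm{poly}(d,N,m)$.
Any output fits all the samples, and its slices along some mode are flipped rank-1 sign tensors.
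There are at most $N4^{d^2N}$ tensors of this form.
By~\eqref{eq:occam}, the probability of an output that is not $\epsilon$-accurate is at most $0.01$.

It remains to show that there is an output.
Suppose the algorithm reaches the mode given by Lemma~\ref{lem:structure}.
In case (i), every $\cA_i$ exists, and the algorithm returns.
In case (ii), let $j$ be the position of the slice $\cA$.
With probability at least $0.99$, this slice receives at least $4dN\log(d+1)$ samples.
Fact~\ref{fact:rankone} then gives $\cA_j=\cA$ with probability at least $0.99$.

Assume this holds, and consider any slice $i$.
It equals $\sigma\cA^{S'}$ for some sign $\sigma$ and some, possibly empty, set $S'$.
For this $\sigma$, the samples that differ from $\sigma\cA$ are exactly those in $\bbox(S')$.
The box computed by the algorithm contains these samples and lies inside $\bbox(S')$, so it contains no other sample of the slice.
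Thus every slice gets a record.
The total failure probability is at most $0.03$.
\end{proof}

\begin{proof}[Proof of Upper Bound, Theorem~\ref{thm:exact}]
By Claim~\ref{claim:count} with $N=2$, we have $|\mathfrak{C}_d|\leq2^{O(d)}$.
The rank-1 factor of a member of $\mathfrak{C}_d$ has entries $\pm(-1)^{\langle\bs,\bx\rangle}$ for a unique $\bs\in\GF^d$, and we absorb the global sign into $\bM$.
Two members with different $\bs$ disagree on exactly half of their entries.
By~\eqref{eq:occam}, an exhaustive search for a member that fits $O(d)$ samples finds $\bs$ with probability $1-o(1)$.
Dividing out the rank-1 factor then turns each sample into a uniform sample of $\bM$.

We have $\sigma_1^2+\sigma_2^2=d^2$ and $\sigma_1\leq2\sigma_2$, so $\sigma_2^2\geq d^2/5$.
Every row and column of $\bM$ has squared norm $d$.
The projection of a standard basis vector onto the row or column space therefore has squared norm at most $d/\sigma_2^2\leq5/d$.
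Thus both spaces are $\frac52$-incoherent.

We now use~\cite[Theorem 1]{Che15}.
It states that if a rank-$r$ matrix in $\R^{d\times d}$ has $\mu$-incoherent row and column spaces, and each entry is observed independently with probability at least $C_0\mu r\log^2(d)/d$, then with probability $1-o(1)$ the matrix is the unique completion of minimum nuclear norm.
Here $C_0$ is an absolute constant.
A Poisson number of uniform samples, with mean $O(d\log^2d)$, produces such a set of observations.
With probability $1-o(1)$ this number is at most twice its mean, so $O(d\log^2d)$ samples recover $\bM$, and hence $\cU$.
\end{proof}

\section{Proof of Theorems~\ref{thm:fixed} and~\ref{thm:exact}, Lower Bounds}

We first convert a completion algorithm into a test.
Call a list of labeled indices \emph{null} if its indices and signs are all independent and uniform.

\begin{claim}\label{claim:test}
Fix $\epsilon>0$, and let $m\leq\mathrm{poly}(d)$ be even with $m\to\infty$.
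Suppose that a $\mathrm{poly}(d)$-time algorithm using $m/2$ samples is $\epsilon$-nontrivial on a class of sign tensors.
Then some $\mathrm{poly}(d)$-time test accepts $m$ uniform samples of any tensor in the class with probability at least $2/3-o(1)$, and accepts a null list with probability $o(1)$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{claim:test}]
Run the algorithm on the first half of the list, and clip the entries of $\hat\cU$ to $[-1,1]$.
If the algorithm or a query exceeds its time bound, use the value $0$.
Over the second half of the list, compute the average product of the given sign and the corresponding entry of $\hat\cU$.
Accept if this average is at least $\epsilon/4$.

Given $\hat\cU$, the products are independent and lie in $[-1,1]$.
For a null list they have mean $0$.
For samples of a sign tensor $\cU$, clipping does not increase the error.
So whenever the algorithm succeeds, their mean is
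\[
\frac{\langle\hat\cU,\cU\rangle}{\|\cU\|_F^2}
=\frac{\|\hat\cU\|_F^2+\|\cU\|_F^2-\|\hat\cU-\cU\|_F^2}{2\|\cU\|_F^2}\geq\frac\epsilon2.
\]
Hoeffding's inequality gives both conclusions.
\end{proof}

In both proofs below, the upper limit on $\alpha$ exceeds $1$.
Since an algorithm may ignore samples, we may assume that $\alpha>1$.
We put $m:=2\lceil d^\alpha\rceil$ and $\eta:=d^{-\gamma}$.

\begin{proof}[Proof of Lower Bound, Theorem~\ref{thm:fixed}]
With $\gamma=N/(N+2)$, we have
\[
2\gamma\;=\;\frac{N(1+\gamma)}{N+1}\;=\;1+(1-\gamma)\left(\frac N2-1\right)\;=\;\frac{2N}{N+2}\;>\;\alpha.
\]
The first two expressions show that $m\eta^2\to0$ and $m(m\eta/d)^N\to0$.
Also $m\eta\to\infty$, because $\alpha>1>\gamma$.
So Lemma~\ref{lem:box} applies.
The third expression shows that $\XOR_N(d,m,\eta)$ is hard, by Assumption~\ref{ass:sparse} with an exponent slightly larger than $\alpha$.

Given an instance $(H,\bb)$, compute $Z$ from $H$ as in Lemma~\ref{lem:box}.
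Label the index $\bi^t$ with $(-1)^{y_t}$, where
\[
y_t:=b_t+\one[t\in Z] \bmod 2.
\]
In the null case, this produces a null list.
In the planted case, let $E:=\{t:e_t=1\}$, so that
\[
y_t=s(\bi^t)+\one[t\in E\,\triangle\,Z] \bmod 2.
\]
The secret $s$ is independent of $(H,E,Z)$.
By Lemma~\ref{lem:box}, the list is within distance $o(1)$ of the one with labels given by $s(\bi^t)+\one[\bi^t\in\bbox(S)]$, where $s$, $S\sim\pi$ and $H$ are independent.
By Observation~\ref{obs:flip}, that list consists of $m$ uniform samples of $\cA^S$, a sign tensor of rank at most 2 chosen independently of the indices.

An $\epsilon$-nontrivial algorithm would therefore give, through Claim~\ref{claim:test}, a test for $\XOR_N(d,m,\eta)$ with advantage $2/3-o(1)$.
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lower Bound, Theorem~\ref{thm:exact}]
Since $3\alpha<2+2\gamma$, we have $m^3\eta^2/d^2\to0$.
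For large $d$ we also have $m\geq d$, $m\eta\geq1$ and $m+2d\leq d^{4/3}$.
So $\LPN(d,m+2d,\eta)$ is hard by Assumption~\ref{ass:dense}, and Lemma~\ref{lem:dense} applies with error $o(1)$.

We check that the tensor~\eqref{eq:hard} lies in $\mathfrak{C}_d$ with probability $1-o(1)$.
Its matrix factor has entries $(-1)^{h_ih'_j}$.
With probability $1-o(1)$, both level sets of $\bh$ and both level sets of $\bh'$ have size $(1+o(1))d/2$.
In that case
\[
\bM=\mathbf{O}\,\mathbf{D}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\mathbf{D}'\,(\mathbf{O}')^{\top}.
\]
Here the two columns of $\mathbf{O}$ are the normalized indicators of the level sets of $\bh$, and $\mathbf{D}$ is the diagonal matrix of the square roots of their sizes.
The matrices $\mathbf{O}'$ and $\mathbf{D}'$ are defined in the same way from $\bh'$.
The middle matrix has equal singular values.
Hence $\bM$ has rank 2 and $\sigma_1/\sigma_2=1+o(1)$, and its row and column spaces are $(1+o(1))$-incoherent.

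An algorithm that is $\epsilon$-nontrivial on $\mathfrak{C}_d$ would now give, through Lemma~\ref{lem:dense} and Claim~\ref{claim:test}, a test for $\LPN(d,m+2d,\eta)$ with advantage $2/3-o(1)$.
This is a contradiction.
\end{proof}

\section{Open Questions}

The main question we leave is whether one reduction can achieve the features of both theorems: rank 2, fixed order, and bounded incoherence and condition number.
Our proof of Theorem~\ref{thm:exact} adds up many equations at a time, and this destroys their sparsity.
For fixed $N$, it also remains to determine the exact exponent for sign tensors, which Theorem~\ref{thm:fixed} conditionally places between $2N/(N+2)$ and $2$.
Finally, Algorithm~\ref{alg:slice} relies on the entries being $\pm1$.
We do not know whether $d^{2+o(1)}$ samples suffice to complete an arbitrary real rank-2 tensor of fixed order $\epsilon$-accurately in polynomial time.

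\appendix

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

We begin with a property of rank-1 tensors that take few values.

\begin{claim}\label{claim:twovalues}
Suppose a rank-1 tensor $\cR$ has no zero entry, has at least two nonconstant factors, and takes at most two values.
Then it has a $2\times2$ submatrix $c\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with $c\neq0$.
\end{claim}
\begin{proof}
The two nonconstant factors give a submatrix $c\left(\begin{smallmatrix}1&x\\y&xy\end{smallmatrix}\right)$ with $c\neq0$ and $x,y\notin\{0,1\}$.
Having only two values forces $x=y$ and $xy=1$.
Hence $x=y=-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
If $\cU$ has rank 1, then (i) holds.
Otherwise, write
\[
\cU=\bu_1\otimes\dots\otimes\bu_N+\bv_1\otimes\dots\otimes\bv_N
\]
with nonzero vectors.
Call mode $\ell$ \emph{essential} if $\bu_\ell$ and $\bv_\ell$ are not proportional.
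A sum of this form with at most one essential mode has rank at most 1.
So $\cU$ has at least two essential modes, and if it has exactly two, then (i) holds along either of them.
From now on, we assume that at least three modes are essential.

We first show that some factor has a zero entry.
Suppose not, and reorder the modes so that mode 1 is essential.
Using entrywise division, define
\[
\cB:=\bu_2\otimes\dots\otimes\bu_N,\qquad
\cR:=(\bv_2/\bu_2)\otimes\dots\otimes(\bv_N/\bu_N).
\]
The tensor $\cR$ has no zero entry and at least two nonconstant factors.
Slice $i$ along mode 1 is $\cB\odot(a_i+b_i\cR)$, where $(a_i,b_i):=((\bu_1)_i,(\bv_1)_i)$.
Choose $i,j$ such that $(a_i,b_i)$ and $(a_j,b_j)$ are linearly independent.
Both slices are sign tensors, so every entry $x$ of $\cR$ satisfies
\[
a_i+b_ix=\pm(a_j+b_jx).
\]
Each choice of sign allows at most one $x$, and so Claim~\ref{claim:twovalues} applies.
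The tensor $|a_i+b_i\cR|=1/|\cB|$ has rank 1, so its determinant on the submatrix from that claim vanishes.
This gives $(a_i+b_ic)^2=(a_i-b_ic)^2$.
Hence $a_ib_ic=0$, which is a contradiction.

After reordering the modes and swapping the two terms if necessary, we may therefore assume that $\bv_1$ has a zero entry.
The corresponding slice $\cA$ along mode 1 is a multiple of $\bu_2\otimes\dots\otimes\bu_N$, so it is a rank-1 sign tensor.
In particular, $\bu_2,\dots,\bu_N$ have no zero entries.
We can thus define $\cR$ as above, and it again has at least two nonconstant factors.
Every slice along mode 1 has the form $\cA\odot(a_i+b_i\cR)$ for some scalars $a_i,b_i$.

If $a_ib_i=0$ for all $i$, then (i) holds.
Otherwise, fix $i$ with $a_ib_i\neq0$.
Every entry of $\cR$ is then one of the two numbers $(\pm1-a_i)/b_i$.
These are not negatives of each other, because $a_i\neq0$.
By Claim~\ref{claim:twovalues}, $\cR$ must have a zero entry, and so it takes only one nonzero value.
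The support of a rank-1 tensor is a box, so $\cR$ is a multiple of the indicator of some $\bbox(S)$.
Each slice is therefore $\cA$ times a sign function that is constant on this box and constant on its complement.
This is (ii).
\end{proof}

\section{Proof of Fact~\ref{fact:rankone}}\label{app:rankone}

Any other rank-1 sign tensor has entries $\cA_\bi(-1)^{\phi(\bi)}$ for a nonzero function
\[
\phi(\bi)=c+\sum\nolimits_\ell\phi_\ell(i_\ell) \bmod 2.
\]
By adjusting the constant $c$, we may assume that each $\phi_\ell:[d]\to\GF$ has support of size at most $d/2$.
Let $k$ be the largest of these sizes.
If $k=0$, then $\phi\equiv1$, and any sample rules the tensor out.

Now let $k\geq1$, and consider a mode that attains it.
Given the coordinates in the other modes, $\phi(\bi)=1$ with probability $k/d$ or $1-k/d$, and both are at least $k/d$.
There are at most $2(d+1)^{kN}$ functions $\phi$ with this value of $k$.
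With $m\geq4dN\log(d+1)$ samples, the probability that some other tensor fits them all is therefore at most
\[
\sum_{k\geq1}2(d+1)^{kN}e^{-mk/d}\;\leq\;2\sum_{k\geq1}(d+1)^{-3kN}\;\leq\;\frac{2}{3^6-1}\;<\;0.01.
\]

\end{document}
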